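# A LOCAL CONDITION FOR FAITHFULNESS OF CONTINUOUS TIME BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro (2024) proved that, in a finite continuous time Bayesian network (CTBN) with independent initial states, ε-separation makes the past of one subprocess redundant for predicting the future of another. We prove the reverse implication for every finite network whose nodes are *regular* at the time $t>0$ dividing past from future. Regularity concerns one node at a time. Its intensities must be continuous near $t$, its states must be connected by transitions that are always possible in both directions, and finitely many explicit ratios of its intensities must be distinct. The graph may have cycles, the intensities may depend on time, and the reverse implication holds for every initial distribution. The same is proved for δ-separation and d-separation. Thus, for regular networks with independent initial states, all three criteria are necessary and sufficient. This covers an explicit open dense set of time-homogeneous networks, of full Lebesgue measure.

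*2020 Mathematics Subject Classification:* Primary 62H22; Secondary 60J27, 60G35, 62D20.

*Key words and phrases:* continuous time Bayesian networks, faithfulness, ε-separation, local independence, filtering.

## 1. Introduction

**Background.** Composable Markov processes go back to Schweder [19] and reappeared as CTBNs in [18]. Several graphical criteria guarantee conditional independence in such models. Didelez [7] treated the immediate future by means of δ-separation. The criterion for the whole future, called ε-separation, was developed in discrete time in [8, 17]. Niemiro [16, Theorem 4.7] proved that it is sufficient for CTBNs. Related sufficient conditions for stochastic differential equations are given in [13, 4, 12].

To infer a graph from independences one needs the opposite implication, known as *faithfulness*. The converse statements in [16, Propositions 2.11 and 4.6] and [17] provide one dependent model for each failure of separation, among composable random elements or discrete time processes. They do not tell us whether a given CTBN is faithful. Mogensen [15] studies faithfulness at the level of local independence models.

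For ordinary Bayesian networks, Meek [14] showed that almost all discrete or Gaussian parameters are faithful; see [3] for extensions. Such theorems leave an exceptional set which involves the parameters of many nodes jointly, because effects along different trails can cancel [20]. There are also results with explicit hypotheses, for instance for binary or Gaussian trees [1] and under total positivity [9]. These restrict either the graph or the signs of the interactions.

**Outline and contribution.** We show that for CTBNs all cancellations can be excluded by inspecting each node separately, on any finite graph and without sign conditions. Section 2 defines *regular* nodes. In addition to continuity and two-way connectivity of the states, regularity asks that the product of the intensities of a jump and of its reversal have distinct ratios over the parent configurations.

Section 3 studies the matrices that update the conditional law of the unobserved nodes. The use of their linear spans goes back to [2], and that of the Lie algebra of a filter to [5]. We also borrow two ideas from control theory: splitting a generator by a diagonal matrix with distinct differences [11], and propagating control along a graph [6]. The new ingredient is Proposition 3.4. It shows that, at the level of linear spans, varying the path of one subprocess produces every operation on the hidden nodes linked to it.

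Section 4 contains the main result, Theorem 4.3. For a network regular at an interior time $t$, with any initial distribution, independence between future and past at $t$ implies ε-separation. With independent initial states, [16, Theorem 4.7] therefore becomes an equivalence for each regular network. Theorems 4.4 and 4.5 do the same for δ- and d-separation. Faithfulness of almost all homogeneous CTBNs follows as a corollary. Two examples show that the condition on ratios cannot be omitted, or replaced by injectivity. Nodes whose states are not connected by two-way transitions, such as survival indicators, are outside our scope.

## 2. Regular networks

**Definitions.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph without self-loops; cycles are allowed. Each node $v$ has a finite state space $\mathcal S_v$ with at least two elements, and $\mathcal S_{\mathcal T}=\prod_{v\in\mathcal T}\mathcal S_v$.

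As in [16, Section 3], a CTBN is a right-continuous Markov process $\mathbf X=(X(s),\,0\le s\le u)$ on $\mathcal S_{\mathcal V}$ in which one coordinate jumps at a time. When the parents of $v$ are in configuration $\xi$, node $v$ jumps from $i$ to $j$ with a bounded intensity $Q_v(s;\xi;i,j)$. The diagonal entries of these tables are minus the exit rates, and $Q(s)$ is the generator of the whole process. The initial distribution is arbitrary unless we say otherwise.

Let $\mathcal F_t^{\mathcal T}$ be the σ-field generated by $(X_{\mathcal T}(s),\,s\le t)$. Fix disjoint sets of nodes $\mathcal A,\mathcal B,\mathcal C$, the first two nonempty, and put

$$\mathcal O=\mathcal B\cup\mathcal C,\qquad \mathcal U=\mathcal A\cup\mathcal O .$$

We consider three relations. They concern the whole future, the immediate future and entire trajectories, respectively:

$$(X_{\mathcal B}(s),\,t<s\le u)\perp\!\!\!\perp\mathcal F_t^{\mathcal A}\mid\mathcal F_t^{\mathcal O},\tag{2.1}$$

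$$\mathbb P(X_{\mathcal B}(t+h)=\cdot\mid\mathcal F_t^{\mathcal U})-\mathbb P(X_{\mathcal B}(t+h)=\cdot\mid\mathcal F_t^{\mathcal O})=o(h)\quad\text{a.s. as }h\searrow0,\tag{2.2}$$

$$\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}\mid\mathbf X_{\mathcal C}.\tag{2.3}$$

A pair $\{i,j\}$ of distinct states of $v$ is *two-way* at time $t$ if $Q_v(t;\xi;i,j)>0$ and $Q_v(t;\xi;j,i)>0$ for all $\xi$.

**2.4. Definition.** Node $v$ is *regular at* $t\in(0,u)$ if the following conditions hold.

- (R1) Its intensities are continuous in time on a neighbourhood of $t$.
- (R2) Its two-way pairs at $t$ form a connected graph on $\mathcal S_v$.
- (R3) For some two-way pair $\{i_v,j_v\}$, the *round-trip function*
$$\rho_v(t;\xi)=Q_v(t;\xi;i_v,j_v)\,Q_v(t;\xi;j_v,i_v)$$
has distinct ratios $\rho_v(t;\xi)/\rho_v(t;\xi')$ for distinct ordered pairs $(\xi,\xi')$ with $\xi\ne\xi'$.

Comparing $(\xi,\xi')$ with $(\xi',\xi)$ shows that (R3) makes $\rho_v(t;\cdot)$ injective. For a node with one binary parent, (R3) says just that the two values of $\rho_v$ differ. For a node without parents it imposes nothing.

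**Graph terminology.** We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ for its *family*. The set $\mathrm{an}(\mathcal T)$ consists of $\mathcal T$ and its ancestors. The subprocess on $\mathrm{an}(\mathcal T)$ is itself a CTBN.

A *trail* is a sequence of distinct nodes, with consecutive nodes joined by specified arrows of either direction. An interior node is a *collider* if both adjacent arrows point to it, and a *noncollider* otherwise. A trail from $\mathcal A$ to $\mathcal B$ is *admissible* if only its last node belongs to $\mathcal B$ and its last arrow points to that node. A trail from $\mathcal A$ to $\mathcal B$ is

- *d-open* if its colliders lie in $\mathrm{an}(\mathcal C)$ and none of its noncolliders lies in $\mathcal C$;
- *δ-open* if it is admissible and d-open;
- *ε-open* if it is admissible, its colliders lie in $\mathrm{an}(\mathcal C)$, and each noncollider $c\in\mathcal C$ has the form $\to c\to$ with no collider after it.

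The set $\mathcal B$ is d-, δ- or ε-*separated* from $\mathcal A$ by $\mathcal C$ if there is no open trail of the corresponding kind. These are the notions used in [16].

**2.5. Theorem** ([16, Theorems 4.7 and 4.10, Corollary 3.11]; see also [7]). *Suppose that the variables $X_v(0)$ are independent. Then ε-separation implies (2.1) for all $t<u$, δ-separation implies (2.2) for all $t<u$, and d-separation implies (2.3).*

Call the nodes of $\mathcal H=\mathrm{an}(\mathcal U)\setminus\mathcal U$ *hidden*. For $v\in\mathrm{an}(\mathcal U)$ put $\mathcal H_v=\mathrm{fa}(v)\cap\mathcal H$. The *blocks* are the classes of the finest partition of $\mathcal H$ that splits no $\mathcal H_v$. A block *touches* $\mathcal A$ if the family of some node of $\mathrm{an}(\mathcal U)$ meets both the block and $\mathcal A$. Let $\mathcal T_{\mathcal A}$ be the union of the blocks touching $\mathcal A$.

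**2.6. Lemma.**

(a) *If there is an ε-open trail, then $\mathcal A\cup\mathcal T_{\mathcal A}$ meets $\mathrm{an}(\mathcal B)$.*

(b) *If there is a δ-open trail, then $\mathcal A\cup\mathcal T_{\mathcal A}$ contains a parent of a node of $\mathcal B$.*

(c) *If there is a d-open trail, then either a block touches both $\mathcal A$ and $\mathcal B$, or a family contained in $\mathcal U$ meets both $\mathcal A$ and $\mathcal B$.*

*Proof.* Every node of a trail is an ancestor of an end node or of a collider, so open trails lie in $\mathrm{an}(\mathcal U)$. Consider an initial segment of an open trail on which all nodes of $\mathcal C$ are interior colliders. After these nodes are deleted, any two consecutive nodes belong to a common family. If the segment avoids $\mathcal B$, the remaining nodes after the last one in $\mathcal A$ therefore lie in one block, which touches $\mathcal A$. Hence the segment ends in $\mathcal A\cup\mathcal T_{\mathcal A}$.

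For (b), apply this to the segment ending at the penultimate node.

For (a), let $d\to\cdots\to b$ be the longest final part of the trail directed towards $\mathcal B$. If $d$ is the first node, we are done. Otherwise the trail has the form $\leftarrow d\to$ at $d$, so $d\notin\mathcal C$. An earlier $\to c\to$ with $c\in\mathcal C$ would be followed by a collider, which is forbidden. The observation thus applies to the segment ending at $d$.

For (c), stop the trail at its first node in $\mathcal B$, delete the nodes of $\mathcal C$, and start from the last node in $\mathcal A$. If any nodes remain between the two ends, they lie in a block touching both sets. Otherwise some family meets both sets. Either that family is contained in $\mathcal U$, or its hidden members lie in a block touching both sets. ∎

## 3. The algebra of the filter

In this section $\mathcal U$ is any subset of $\mathcal V$, possibly empty, and $\mathcal H=\mathcal V\setminus\mathcal U$. Blocks are formed from the sets $\mathcal H_v$, $v\in\mathcal V$. When $\mathcal V=\mathrm{an}(\mathcal U)$ this agrees with Section 2.

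We assume that all nodes are regular at $t$. Choose $0<t_0<t<t_1<u$ so that the intensities are continuous on $[t_0,t_1]$ and (R2), (R3) hold there with the same pairs as at $t$. All times in this section lie in that window.

**Transfer matrices.** Let $\mathfrak M$ be the algebra of complex matrices indexed by $\mathcal S_{\mathcal H}$. For $\mathcal T\subseteq\mathcal H$, let $\mathfrak M_{\mathcal T}$ consist of the matrices $g\otimes I$ with $g$ acting on the coordinates in $\mathcal T$. In this section a function of $z\in\mathcal S_{\mathcal H}$ is identified with a diagonal matrix.

For $y\in\mathcal S_{\mathcal U}$ define

$$L_y(s)(z,z')=Q(s)\big((y,z),(y,z')\big),\qquad \partial_s\Phi_y(r,s)=\Phi_y(r,s)L_y(s),\qquad\Phi_y(r,r)=I .$$

The matrix $\Phi_y(r,s)$ is invertible. By (R2), all its entries are positive when $r<s$.

Node $v$ contributes to $L_y$ a term in $\mathfrak M_{\mathcal H_v}$. Thus $L_y$ is a scalar plus a sum of terms $L_{y,\mathcal K}\in\mathfrak M_{\mathcal K}$, one for each block $\mathcal K$. Accordingly, $\Phi_y$ is a scalar times a product of factors $\Phi_{y,\mathcal K}\in\mathfrak M_{\mathcal K}$. In particular, conjugation by $\Phi_y$ preserves every $\mathfrak M_{\mathcal K}$.

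An *itinerary* $\gamma$ on $[r,s]$ is a sequence $y_0,\dots,y_n\in\mathcal S_{\mathcal U}$ together with times $r\le s_1\le\dots\le s_n\le s$. Each move $y_{k-1}\to y_k$ changes one node along a two-way pair. Equal times are allowed. Let $J_k$ be the intensity of the $k$th move at time $s_k$, which is a positive function of $z$. Put

$$M(\gamma)=\Phi_{y_0}(r,s_1)\,J_1\,\Phi_{y_1}(s_1,s_2)\cdots J_n\,\Phi_{y_n}(s_n,s).\tag{3.1}$$

This matrix is invertible and continuous in the times. For distinct interior times, $M(\gamma)(z,z')$ is the density of the event that $X_{\mathcal U}$ follows $\gamma$ and $X_{\mathcal H}(s)=z'$, given $X(r)=(y_0,z)$.

**Parallel families.** Fix $y\in\mathcal S_{\mathcal U}$ and abbreviate $L=L_y$, $\Phi=\Phi_y$. With the coordinates in $\mathcal U$ set to $y$, each $\rho_v(r)$ becomes a function of the hidden parents of $v$.

A family of linear subspaces $\mathfrak A(r)\subseteq\mathfrak M$, indexed by an open interval, is *parallel* if

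$$\mathfrak A(r)=\Phi(r,s)\,\mathfrak A(s)\,\Phi(r,s)^{-1}\qquad(r\le s).$$

Subalgebras are associative and contain $I$, and $[X,Y]=XY-YX$.

**3.2. Lemma.** *Let $\mathfrak A(r)$ be a parallel family of subalgebras. Let $\mathcal T$ be the set of those $w\in\mathcal H$ for which every function of $z_w$ belongs to every $\mathfrak A(r)$. Then $\mathcal H_w\subseteq\mathcal T$ for $w\in\mathcal T$, and $\mathfrak M_{\mathcal T}\subseteq\mathfrak A(r)$ for all $r$.*

*Proof.* Fix $w\in\mathcal T$, and let $E_{ij}$ be the matrix units of $\mathfrak M_{\{w\}}$. The matrix $\Phi(r,s)E_{jj}\Phi(r,s)^{-1}$ lies in $\mathfrak A(r)$. Differentiation at $s=r$ gives $[L(r),E_{jj}]\in\mathfrak A(r)$. Hence, for $i\ne j$,

$$E_{ii}[L(r),E_{jj}]=q_{ij}E_{ij}\in\mathfrak A(r).$$

Here $q_{ij}$ is the intensity of the jump $i\to j$ at $w$. It is a function of the hidden parents of $w$, so it commutes with $\mathfrak M_{\{w\}}$.

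Take $i=i_w$ and $j=j_w$. The product of $q_{ij}E_{ij}$ and $q_{ji}E_{ji}$ is $\rho_w(r)E_{ii}$. Since $\rho_w$ is injective, polynomial interpolation gives $fE_{ii}\in\mathfrak A(r)$ for every function $f$ of the hidden parents.

This property passes from a state $k$ to a state $l$ whenever $\{k,l\}$ is two-way, because

$$(q_{lk}E_{lk})(fE_{kk})(q_{kl}E_{kl})=f\,q_{lk}q_{kl}\,E_{ll}$$

and $q_{lk}q_{kl}>0$. By (R2) it holds at all states. Summing over them gives $f\in\mathfrak A(r)$, which proves $\mathcal H_w\subseteq\mathcal T$. Taking $f=1/q_{kl}$, we also get $E_{kl}\in\mathfrak A(r)$ for every two-way pair. These matrix units generate $\mathfrak M_{\{w\}}$. ∎

**3.3. Lemma.** *Let $v\in\mathcal U$, and let $\mathfrak g(r)$ be a parallel family of Lie algebras such that $\mathfrak g(r)$ contains $I$ and $\log\rho_v(r)$ for every $r$. Then every $\mathfrak g(r)$ contains all the projections $\Pi_\xi=\mathbb 1(z_{\mathcal H_v}=\xi)$.*

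*Proof.* Write $h=\log\rho_v$. For $s>r$ the space $\mathfrak g(r)$ contains

$$\Phi(r,s)h(s)\Phi(r,s)^{-1}=h(s)+(s-r)[L(r),h(r)]+o(s-r).$$

Take the commutator with $h(r)$, which removes the diagonal term $h(s)$. Dividing by $s-r$ and letting $s\searrow r$, we obtain $[h,[L,h]]\in\mathfrak g(r)$. From now on everything is evaluated at time $r$.

The entries of this matrix are $-(h(z)-h(z'))^2L(z,z')$. The diagonalisable map $X\mapsto[h,X]$ multiplies the $(z,z')$ entry by $h(z)-h(z')$. It preserves $\mathfrak g(r)$, and hence so do its spectral projections. By (R3), each nonzero eigenvalue determines the ordered pair $(z_{\mathcal H_v},z'_{\mathcal H_v})$. Therefore

$$\Pi_\xi L\Pi_{\xi'}\in\mathfrak g(r)\qquad(\xi\ne\xi').$$

Suppose that $\xi$ and $\xi'$ differ at one node, by a two-way pair. Put $X=\Pi_\xi L\Pi_{\xi'}$ and $Y=\Pi_{\xi'}L\Pi_\xi$. Then $X=E_{\xi\xi'}\otimes q$ and $Y=E_{\xi'\xi}\otimes q'$, where $q,q'$ are positive functions of $z_{\mathcal H\setminus\mathcal H_v}$. With $\sigma=qq'$ we have

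$$[X,Y]=\sigma(\Pi_\xi-\Pi_{\xi'}),\qquad[[X,Y],\sigma^nX]=2\sigma^{n+1}X .$$

Thus $\sigma^nX\in\mathfrak g(r)$ for all $n\ge0$. As $\sigma^{-1}$ is a polynomial in $\sigma$, it follows that

$$\Pi_\xi-\Pi_{\xi'}=[\sigma^{-1}X,Y]\in\mathfrak g(r).$$

By (R2), such moves connect all configurations of $\mathcal H_v$. Since $\sum_\xi\Pi_\xi=I\in\mathfrak g(r)$, the claim follows. ∎

**Varying the path of a subprocess.** Let $\mathcal A\subseteq\mathcal U$. Two itineraries with the same initial state are *matched* if their moves at nodes outside $\mathcal A$ are the same, in the same order and at the same times.

Fix $y^0\in\mathcal S_{\mathcal U}$ and a nonzero row vector $\mu$ indexed by $\mathcal S_{\mathcal H}$. With $\gamma,\gamma'$ ranging over the itineraries on $[t_0,r]$ from $y^0$ to $y$, put

$$\Lambda(r)=\{\mu M(\gamma)\},\qquad R(r)=\operatorname{span}_{\mathbb C}\{\mu M(\gamma)\otimes\mu M(\gamma'):\ \gamma,\gamma'\text{ matched}\}.$$

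**3.4. Proposition.** *Assume that $\mathcal V=\mathrm{an}(\mathcal U)$. Every nonempty open subinterval of $(t_0,t_1)$ contains a nonempty open interval $\Delta$ such that, for all $r\in\Delta$,*

(a) *$\Lambda(r)$ spans the space of row vectors;*

(b) *$\alpha\otimes\alpha g\in R(r)$ for all $\alpha\in\Lambda(r)$ and $g\in\mathfrak M_{\mathcal T_{\mathcal A}}$.*

*Proof.* Let $\eta,\eta'$ be matched itineraries on $[r,s]$ from $y$ to $y$. Concatenation shows that the invertible matrix $M(\eta)\otimes M(\eta')$ maps $R(r)$ into $R(s)$. Hence $\dim R(r)$ is nondecreasing, and we can choose $\Delta$ on which it is constant. For $r\le s$ in $\Delta$ we then have

$$R(r)\,\big(M(\eta)\otimes M(\eta')\big)=R(s).\tag{3.5}$$

For $r\in\Delta$ define

$$\mathfrak g(r)=\{X:R(r)(X\otimes I+I\otimes X)\subseteq R(r)\},\qquad\mathfrak N(r)=\{X:R(r)(I\otimes X)\subseteq R(r)\}.$$

The first is a Lie algebra containing $I$, the second is a subalgebra, and $[\mathfrak g(r),\mathfrak N(r)]\subseteq\mathfrak N(r)$. Applying (3.5) to itineraries without moves shows that both families are parallel. So is the family of commutants $\mathfrak N'(r)$.

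We first show that $\mathfrak g(r)$ generates $\mathfrak M$ as an associative algebra. For $v\in\mathcal U$ consider the following itinerary $\eta_{v,n}$ of duration zero at time $r$: lead $v$ to $i_v$, make $n$ round trips $i_v\to j_v\to i_v$, and lead $v$ back. Then $M(\eta_{v,n})=D\rho_v(r)^n$, where $D$ is a positive diagonal matrix independent of $n$.

Use (3.5) with $\eta=\eta'=\eta_{v,n}$ for $n=0,1$. It shows that $R(r)$ is invariant under $\rho_v(r)\otimes\rho_v(r)$. The logarithm of this positive diagonal matrix is a polynomial in it, so $\log\rho_v(r)\in\mathfrak g(r)$. By Lemma 3.3, $\mathfrak g(r)$ contains all functions of $z_{\mathcal H_v}$.

Every hidden node has a directed path to $\mathcal U$. It can therefore be reached from some $\mathcal H_v$, $v\in\mathcal U$, by passing repeatedly to hidden parents. The subalgebras generated by the $\mathfrak g(r)$ form a parallel family, so Lemma 3.2 shows that they equal $\mathfrak M$.

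To prove (a), note that $\alpha\otimes\alpha\in R(r)$ for $\alpha\in\Lambda(r)$. Thus the span of $\Lambda(r)$ is the smallest subspace $W$ with $R(r)\subseteq W\otimes\mathbb C^{\mathcal S_{\mathcal H}}$. For $X\in\mathfrak g(r)$ and real $\lambda$, the matrix $e^{\lambda X}\otimes e^{\lambda X}$ preserves $R(r)$. Hence $W$ is invariant under $\mathfrak g(r)$, and so under $\mathfrak M$. Being nonzero, it is the whole space.

Next we describe $\mathfrak N(r)$. By Lemma A.1 in the appendix, $\mathfrak M=\mathfrak N(r)\otimes\mathfrak N'(r)$, and every idempotent in $\mathfrak g(r)$ belongs to one of the two factors.

Let $v\in\mathcal U$ with $\mathcal H_v\neq\emptyset$. Its projections $\Pi_\xi$ are not scalar, so each lies in exactly one factor. They all lie in the same one, because $\Pi_\xi\Pi_{\xi'}=0$ for $\xi\ne\xi'$, whereas nonzero elements of different factors have a nonzero product. Parallel families vary continuously, so each of the two alternatives holds on a relatively closed subset of $\Delta$. Hence the same alternative holds throughout $\Delta$.

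Let $\mathcal T$ and $\mathcal T'$ be the sets which Lemma 3.2 assigns to $\mathfrak N$ and $\mathfrak N'$. They are disjoint and closed under taking hidden parents, and each $\mathcal H_v$, $v\in\mathcal U$, lies in one of them. It follows that they partition $\mathcal H$ and that every block lies in one of them. As $\mathfrak M_{\mathcal T}\subseteq\mathfrak N(r)$, assertion (b) will follow from $\mathcal T_{\mathcal A}\subseteq\mathcal T$.

Suppose instead that a block $\mathcal K\subseteq\mathcal T'$ touches $\mathcal A$. Choose $v$ whose family meets $\mathcal K$ and contains some $a\in\mathcal A$. Comparing (3.5) for the pairs $(\eta,\eta')$ and $(\eta,\eta)$ gives

$$N:=M(\eta')M(\eta)^{-1}\in\mathfrak N(r).$$

Every such $N$ commutes with $\mathfrak M_{\mathcal K}\subseteq\mathfrak N'(r)$. In particular, if $N$ is diagonal, it does not depend on $z_{\mathcal K}$. We reach a contradiction in each of three cases.

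*Case 1: $a$ has a parent in $\mathcal K$.* The itineraries $\eta_{a,0}$ and $\eta_{a,1}$ are matched and give $N=\rho_a(r)$. By injectivity this function depends on $z_{\mathcal K}$.

In the remaining cases $a$ has no parent in $\mathcal K$. Then $v\ne a$, so $a\in\mathrm{pa}(v)$. Let $y'$ arise from $y$ by one two-way move of $a$.

*Case 2: $v\in\mathcal U$.* At time $r$, lead $v$ to $i_v$, move $a$ to $y'_a$, move $a$ back, and lead $v$ back. Form $\eta'$ by inserting a round trip of $v$ just before $a$ returns. Form $\eta$ by inserting it just after. These itineraries are matched, and

$$N(z)=\frac{\rho_v\big(r;(y',z)_{\mathrm{pa}(v)}\big)}{\rho_v\big(r;(y,z)_{\mathrm{pa}(v)}\big)} .$$

Since $v$ has a parent in $\mathcal K$, this ratio depends on $z_{\mathcal K}$ by (R3).

*Case 3: $v$ is hidden, so that $v\in\mathcal K$.* Let $\eta$ stay at $y$ on $[r,s]$. Let $\eta'$ move to $y'$ at time $r$ and return at time $s$. The intensities of these two moves do not depend on $z_{\mathcal K}$. Hence $N$ is the tensor product of $\Phi_{y',\mathcal K}(r,s)\Phi_{y,\mathcal K}(r,s)^{-1}$ and an invertible matrix acting on the other coordinates.

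The first factor must be scalar. Differentiation at $s=r$ shows that $L_{y',\mathcal K}(r)-L_{y,\mathcal K}(r)$ is scalar. So the move of $a$ changes none of the jump intensities of $v$, contrary to the injectivity of $\rho_v$. ∎

*Remark.* We have not used the fact that the rows of the tables $Q_v$ sum to zero. Transposing (3.1) amounts to reversing time and transposing every table, and this preserves (R1)–(R3). Proposition 3.4 therefore has a backward version. It applies to the columns $\chi=M(\eta)\psi$, where $\psi\ne0$ is fixed and $\eta$ runs on $[r,t_1]$ from $y$ to a fixed final state. In (b), $\alpha\otimes\alpha g$ is then replaced by $\chi\otimes g\chi$.

## 4. From independence to separation

We return to the notation of Section 2. The first result concerns the prediction of a single function of the present state.

**4.1. Theorem.** *Let $\mathbf X$ be a CTBN with any initial distribution, and let all nodes of $\mathrm{an}(\mathcal U)$ be regular at $t\in(0,u)$. Suppose that $\varphi:\mathcal S_{\mathrm{an}(\mathcal U)}\to\mathbb R$ satisfies*

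$$\mathbb E\big[\varphi(X_{\mathrm{an}(\mathcal U)}(t))\mid\mathcal F_t^{\mathcal U}\big]=\mathbb E\big[\varphi(X_{\mathrm{an}(\mathcal U)}(t))\mid\mathcal F_t^{\mathcal O}\big]\quad\text{a.s.}$$

*Then $\varphi$ does not depend on the coordinates in $\mathcal A\cup\mathcal T_{\mathcal A}$.*

*Proof.* We may assume that $\mathcal V=\mathrm{an}(\mathcal U)$. Write $\varphi_y$ for the column vector $\varphi(y,\cdot)$, and $\mathbf 1$ for the column of ones.

By Fubini's theorem we can fix a path of $X_{\mathcal U}$ on $[0,t_0]$ such that the assumed equality holds for almost every continuation. Let $y^0$ be the final state of this path, and let $\mu$ be the conditional law of $X_{\mathcal H}(t_0)$. For a continuation $\gamma$ on $[t_0,t]$ ending at $y$, the left-hand side equals

$$\frac{\mu M(\gamma)\varphi_y}{\mu M(\gamma)\mathbf 1}.$$

The right-hand side depends only on the moves outside $\mathcal A$. For matched itineraries $\gamma,\gamma'$ ending at $y,y'$, we therefore have

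$$(\beta\varphi_y)(\beta'\mathbf 1)=(\beta\mathbf 1)(\beta'\varphi_{y'}),\qquad\beta=\mu M(\gamma),\quad\beta'=\mu M(\gamma').\tag{4.2}$$

At first, (4.2) holds for almost all choices of times, the two sequences of moves being fixed. The admissible times form a convex polytope with nonempty interior, and both sides are continuous on it. Hence (4.2) holds for all matched itineraries.

Fix $y$ and take $r<t$ as in Proposition 3.4. Let $\beta=\alpha\Phi_y(r,t)$ with $\alpha\in\Lambda(r)$. These vectors span the row space, and each satisfies $\beta\mathbf 1>0$. Conjugation by $\Phi_y$ preserves $\mathfrak M_{\mathcal T_{\mathcal A}}$, so

$$\beta\otimes\beta g\in R(t)\qquad\text{for all }g\in\mathfrak M_{\mathcal T_{\mathcal A}} .$$

For $y'=y$, equation (4.2) is linear in $\beta\otimes\beta'$, so it holds on all of $R(t)$. Apply it to $\beta\otimes\beta g$, where $g$ is the stochastic matrix that resets $z_{\mathcal T_{\mathcal A}}$ to a fixed configuration. Since $g\mathbf 1=\mathbf 1$, we get $\beta\varphi_y=\beta g\varphi_y$. The vectors $\beta$ span, so $\varphi_y=g\varphi_y$. Thus $\varphi_y$ does not depend on $z_{\mathcal T_{\mathcal A}}$.

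Now let $y'$ arise from $y$ by a two-way move of some $a\in\mathcal A$. Its intensity $J$ at time $t$ is an invertible element of $\mathfrak M_{\mathcal T_{\mathcal A}}$, because $\mathcal H_a\subseteq\mathcal T_{\mathcal A}$. Append this move at time $t$ to the second of two matched itineraries ending at $y$. By (4.2), the linear form

$$\beta\otimes\beta'\longmapsto(\beta\varphi_y)(\beta'J\mathbf 1)-(\beta\mathbf 1)(\beta'J\varphi_{y'})$$

vanishes on $R(t)$. Evaluating it at $\beta\otimes\beta J^{-1}$ gives $\beta\varphi_y=\beta\varphi_{y'}$, whence $\varphi_y=\varphi_{y'}$. Since $y$ was arbitrary, (R2) shows that $\varphi$ does not depend on the coordinates in $\mathcal A$. ∎

We can now prove the main result.

**4.3. Theorem.** *Let $\mathbf X$ be a CTBN with any initial distribution, and let all nodes of $\mathrm{an}(\mathcal U)$ be regular at $t\in(0,u)$. If (2.1) holds at this $t$, then $\mathcal B$ is ε-separated from $\mathcal A$ by $\mathcal C$.*

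*Proof.* For a bounded functional $F$ of $(X_{\mathcal B}(s),\,t<s\le u)$, let $\varphi_F(x)$ be its expectation when $X_{\mathrm{an}(\mathcal B)}$ starts from $x$ at time $t$. We claim that the functions $\varphi_F$ span all functions on $\mathcal S_{\mathrm{an}(\mathcal B)}$.

Apply Section 3 to the network on $\mathrm{an}(\mathcal B)$, treating every node as hidden. Then $\Phi$ is its transition matrix. For $r\in(t,t_1)$, let $P(r)$ be the space of the functions

$$x\mapsto\mathbb E[F\mid X_{\mathrm{an}(\mathcal B)}(r)=x],$$

where $F$ is a bounded complex functional of $(X_{\mathcal B}(s),\,r\le s\le u)$. The Markov property gives $\Phi(r,s)P(s)\subseteq P(r)$ for $r\le s$. So $\dim P(r)$ is monotone, and these inclusions are equalities on some open interval.

On that interval the subalgebras $\{X:XP(r)\subseteq P(r)\}$ form a parallel family. They contain all functions of $x_{\mathcal B}$, so by Lemma 3.2 they contain all matrices. As $\mathbf 1\in P(r)$, the space $P(r)$ consists of all functions. The same is true of $\Phi(t,r)P(r)$, which proves the claim.

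By (2.1) and the Markov property, every real $\varphi_F$ satisfies the hypothesis of Theorem 4.1. In view of the claim, no function on $\mathcal S_{\mathrm{an}(\mathcal B)}$ depends on a coordinate in $\mathcal A\cup\mathcal T_{\mathcal A}$. This set is therefore disjoint from $\mathrm{an}(\mathcal B)$, and Lemma 2.6(a) excludes ε-open trails. ∎

The other two criteria have converses under the same hypotheses.

**4.4. Theorem.** *Let $\mathbf X$ be a CTBN with any initial distribution, and let all nodes of $\mathrm{an}(\mathcal U)$ be regular at $t\in(0,u)$. If (2.2) holds at this $t$, then $\mathcal B$ is δ-separated from $\mathcal A$ by $\mathcal C$.*

*Proof.* Fix $\zeta\in\mathcal S_{\mathcal B}$, a node $b\in\mathcal B$ and a state $j\ne\zeta_b$. On the event $X_{\mathcal B}(t)=\zeta$, apply (2.2) to the configuration obtained by changing $\zeta_b$ to $j$. Divide by $h$ and let $h\searrow0$. This gives the hypothesis of Theorem 4.1 for

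$$\varphi(x)=\mathbb 1(x_{\mathcal B}=\zeta)\,Q_b(t;x_{\mathrm{pa}(b)};\zeta_b,j).$$

Hence no intensity of $b$ at time $t$ depends on a coordinate in $\mathcal A\cup\mathcal T_{\mathcal A}$. Since $\rho_b$ is injective, $b$ has no parent in this set. Now use Lemma 2.6(b). ∎

**4.5. Theorem.** *Let $\mathbf X$ be a CTBN with any initial distribution, and let all nodes of $\mathrm{an}(\mathcal U)$ be regular at some common time $t\in(0,u)$. If (2.3) holds, then $\mathcal B$ is d-separated from $\mathcal A$ by $\mathcal C$.*

*Proof.* Again assume that $\mathcal V=\mathrm{an}(\mathcal U)$. By the weak union property, (2.3) survives further conditioning on the parts of $\mathbf X_{\mathcal A}$ and $\mathbf X_{\mathcal B}$ outside $(t_0,t_1)$. Fix a path of $X_{\mathcal U}$ outside this interval for which the conditional independence holds.

The part inside then runs between fixed states $y^0$ and $y^1$. Its density at an itinerary $\gamma$ is proportional to $p(\gamma)=\mu M(\gamma)\psi>0$, for some nonzero nonnegative vectors $\mu$ and $\psi$. Independence gives

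$$p(\mathbf a,\mathbf b,\mathbf c)\,p(\mathbf a',\mathbf b',\mathbf c)=p(\mathbf a',\mathbf b,\mathbf c)\,p(\mathbf a,\mathbf b',\mathbf c),\tag{4.6}$$

where the arguments are the inner paths on $\mathcal A$, $\mathcal B$ and $\mathcal C$. As with (4.2), continuity extends this identity to all times of the moves, including coinciding ones. We rule out both alternatives of Lemma 2.6(c).

Suppose that a block $\mathcal K$ touches both $\mathcal A$ and $\mathcal B$. Fix $y\in\mathcal S_{\mathcal U}$. Take an interval given by Proposition 3.4. Inside it, choose a time $r$ at which the backward version holds with $\mathcal B$ in place of $\mathcal A$.

In (4.6), use paths that pass through $y$ at time $r$, varying $\mathcal A$ only before $r$ and $\mathcal B$ only after $r$. We obtain

$$(\alpha\chi)(\alpha'\chi')=(\alpha'\chi)(\alpha\chi'),$$

where $\alpha,\alpha'$ are the rows of two matched beginnings and $\chi,\chi'$ are the columns of two matched endings. This identity is linear in $\alpha\otimes\alpha'$ and in $\chi\otimes\chi'$. We may therefore substitute $\alpha'=\alpha g$ and $\chi'=g'\chi$ for any $g,g'\in\mathfrak M_{\mathcal K}$. It follows that

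$$g\longmapsto\frac{\alpha g\chi}{\alpha\chi}$$

is a unital homomorphism from $\mathfrak M_{\mathcal K}$ to $\mathbb C$. A full matrix algebra of size at least two has no such homomorphism.

Suppose next that $\mathrm{fa}(v)\subseteq\mathcal U$ contains $a\in\mathcal A$ and $b\in\mathcal B$. Inserting a round trip of $v$ at time $t$ then multiplies $p$ by the scalar $\rho_v(t;\xi)$, where $\xi$ is the current state of the parents. By (R2), we can choose $\mathbf a,\mathbf a'$ whose values at $t$ differ exactly at $a$.

If $v=b$, take $\mathbf b$ with node $b$ in state $i_b$ at time $t$, and form $\mathbf b'$ by inserting a round trip. Then (4.6) equates two values of $\rho_b$, contrary to injectivity. The case $v=a$ is symmetric.

Otherwise both $a$ and $b$ are parents of $v$. Choose $\mathbf b,\mathbf b'$ whose values at $t$ differ exactly at $b$, and arrange that $v$ is in state $i_v$ at time $t$ in all four paths. Apply (4.6) before and after inserting a round trip of $v$ into all four. This gives

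$$\rho_v(t;\xi_{00})\,\rho_v(t;\xi_{11})=\rho_v(t;\xi_{10})\,\rho_v(t;\xi_{01})$$

for four distinct parent configurations, contrary to (R3). ∎

**4.7. Corollary.** *Fix the graph and the state spaces.*

(a) *If the initial states are independent and all nodes are regular at $t\in(0,u)$, then (2.1), (2.2) and (2.3) are equivalent to ε-, δ- and d-separation, respectively.*

(b) *Among time-homogeneous positive intensities, those making all nodes regular form an open dense set of full Lebesgue measure. This set is a Cartesian product over the nodes. On it, the equivalences in (a) hold simultaneously for all triples $\mathcal A,\mathcal B,\mathcal C$, all $0<t<u$ and all product initial distributions.*

*Proof.* Part (a) combines Theorem 2.5 with Theorems 4.3–4.5.

In (b), conditions (R1) and (R2) are automatic. For a fixed pair $\{i_v,j_v\}$, condition (R3) fails on the zero sets of finitely many polynomials in the intensities of $v$. None of these polynomials vanishes identically. Indeed, (R3) holds if the numbers $Q_v(\xi;i_v,j_v)$ are distinct primes and all other jump intensities equal one. ∎

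*Remark.* Regularity survives if some nodes are clamped to fixed states and removed from the graph, or if the table of a node is replaced by another regular table. So faithfulness persists under all such interventions. Also, since the initial distribution is arbitrary, Theorem 4.3 applies to the process restarted from a known state shortly before $t$. Without ε-separation, an arbitrarily short stretch of the recent past of $\mathbf X_{\mathcal A}$ is thus informative about an arbitrarily short stretch of the future of $\mathbf X_{\mathcal B}$. We obtain no lower bound on the strength of this dependence.

The following examples explain the role of (R3). In both, the nodes take values in $\{0,1\}$ and start independently. Each node flips at a positive rate that does not depend on its own state, so (R1) and (R2) hold.

**4.8. Example.** Take the arrows $a\to d\to b$ and $a\to e\to b$. Let $a,d,e,b$ flip at the rates

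$$1,\qquad1+x_a,\qquad2-x_a,\qquad1+(x_d\oplus x_e),$$

where $\oplus$ is addition modulo two. Only $b$ fails to be regular. The process $X_d\oplus X_e$ flips at rate $3$ whatever $a$ does, so $\mathbf X_b$ is independent of $\mathbf X_a$. Hence (2.1) holds for $\mathcal A=\{a\}$, $\mathcal B=\{b\}$ and $\mathcal C=\emptyset$, although $a\to d\to b$ is ε-open. One irregular node is enough to permit cancellation. △

**4.9. Example.** Take the arrows $a\to c\leftarrow d$, $a\to c'\leftarrow d$ and $d\to b$. Let $a$ and $d$ flip at rate $1$, and $b$ at rate $1+x_d$. Let $c$ and $c'$ flip at the rates

$$(1+x_a)(1+2x_d)\qquad\text{and}\qquad(2-x_a)(1+2x_d).$$

Every $\rho_v$ is injective, but (R3) fails at $c$ and $c'$. Each of the two displayed rates factorises, and their sum does not involve $x_a$. With $\mathcal C=\{c,c'\}$, the density of the paths on $[0,t]$ is therefore a function of $(\mathbf x_a,\mathbf x_{\mathcal C})$ times a function of $(\mathbf x_d,\mathbf x_b,\mathbf x_{\mathcal C})$.

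The future of $b$ depends on the past only through $(X_d(t),X_b(t))$. So (2.1) holds for $\mathcal A=\{a\}$ and $\mathcal B=\{b\}$, although $a\to c\leftarrow d\to b$ is ε-open. Injectivity cannot replace (R3) in Theorem 4.3. △

## Appendix A. Subalgebras invariant under commutators

The following lemma is a standard kind of argument in Clifford theory. We use these classical facts about finite-dimensional complex algebras [10]:

- the radical is a nilpotent ideal preserved by automorphisms;
- an algebra with zero radical is a direct sum of full matrix algebras;
- every derivation of a full matrix algebra is inner;
- if a unital subalgebra $\mathfrak N$ of a full matrix algebra $\mathfrak M$ is itself a full matrix algebra, then multiplication identifies $\mathfrak N\otimes\mathfrak N'$ with $\mathfrak M$, where $\mathfrak N'$ is the commutant.

**A.1. Lemma.** *Let $\mathfrak g$ be a set of matrices generating $\mathfrak M=\operatorname{End}(\mathbb C^n)$ as an algebra. Let $\mathfrak N$ be a unital subalgebra with $[X,\mathfrak N]\subseteq\mathfrak N$ for all $X\in\mathfrak g$. Then $\mathfrak M=\mathfrak N\otimes\mathfrak N'$, and every idempotent in $\mathfrak g$ belongs to $\mathfrak N$ or to $\mathfrak N'$.*

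*Proof.* For $X\in\mathfrak g$ and $\lambda\in\mathbb R$, conjugation by $e^{\lambda X}$ is an automorphism of $\mathfrak N$, so it preserves the radical $\mathfrak J$. The span of $\mathfrak J\mathbb C^n$ is thus invariant under $\mathfrak g$, and hence under $\mathfrak M$. It is a proper subspace because $\mathfrak J$ is nilpotent. Therefore $\mathfrak J=0$.

The same automorphisms permute the finitely many minimal central idempotents of $\mathfrak N$. By continuity in $\lambda$ they fix each of them. These idempotents consequently commute with $\mathfrak g$ and are scalar. So $\mathfrak N$ is a full matrix algebra, and $\mathfrak M=\mathfrak N\otimes\mathfrak N'$.

The derivation $[X,\cdot\,]$ of $\mathfrak N$ is inner, so $X=X_1\otimes I+I\otimes X_2$ with $X_1\in\mathfrak N$ and $X_2\in\mathfrak N'$. If $X^2=X$, then

$$2X_1\otimes X_2=(X_1-X_1^2)\otimes I+I\otimes(X_2-X_2^2).$$

The right-hand side vanishes in $(\mathfrak N/\mathbb CI)\otimes(\mathfrak N'/\mathbb CI)$. Hence $X_1$ or $X_2$ is scalar. ∎
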